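# When Does Thomson's Adaptive Weighting Suppress Spectral Leakage?

Claude

*Autonomous unpublished manuscript*

## Abstract

Thomson's multitaper method is commonly run with adaptive weights, which are defined by a fixed point equation and are meant to remove spectral leakage without prior knowledge of the dynamic range. We determine when they succeed. We show that the sidelobes of the adaptive estimate are those of the smoothed *untapered* periodogram, multiplied by $s/(s+\sigma^2)$, where $s$ is the estimate itself and $\sigma^2$ is the sample variance. This feedback produces a sharp threshold. With $N$ samples, half-bandwidth $W$, and a strong sinusoid at distance $d$, the feedback gain is $\rho\approx 1/(2\pi^2N(d^2-W^2))$. If $\rho<1$, every solution is asymptotically $1/(1-\rho)$ times the true spectrum. If $\rho>1$, every solution is asymptotically $(\rho-1)\sigma^2$, regardless of the true spectrum. A single line can therefore hide on the order of $\sqrt N$ Fourier bins, even when $NW\ll\sqrt N$. For general Gaussian interference, we give a necessary and sufficient condition for consistency. We also remove the threshold with a modification that costs three FFTs.

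## 1 Introduction

A basic task in signal processing is to estimate a weak part of a power spectrum in the presence of a much stronger part. The periodogram is poorly suited to it, because its sidelobes carry power from the strong frequencies to the weak ones. Thomson's multitaper method [1] averages $K\approx 2NW$ periodograms tapered by Slepian basis vectors [2], most of which have extremely small sidelobes. The last few tapers leak considerably, however, and the number that can be used safely depends on the unknown spectrum.

Thomson's remedy was to weight the tapered periodograms by comparing the expected leakage of each one with the spectral estimate itself. The estimate then solves a fixed point equation. This adaptive scheme is now a standard part of the method [3, 4]. The relevant prior results are as follows.

- For fixed weights, Abreu and Romero [5] bound the mean squared error. Karnik, Romberg, and Davenport [6] give non-asymptotic bounds, and show that $2NW-O(\log(NW)\log\frac1\delta)$ tapers reduce the leakage to $\delta$. Wu [7] gives pointwise bounds on the sidelobes of individual tapers.
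- For adaptive weights, the support is heuristic and experimental. In [6, Section 5.2], the scheme suppresses leakage well, although it needs many iterations when the dynamic range is high.
- Riedel, Sidorenko, and Thomson [8, Appendix B] point out that the weights presuppose an even distribution of out-of-band power, and that the weighting ought to depend on the distance to the spectral peaks. This is the closest precedent for our work.

We know of no earlier theorem on whether the solutions of the fixed point equation are close to the spectrum. We answer this question with the following results.

- We obtain a non-asymptotic formula for the sidelobes of the adaptively weighted tapers. Lowering the estimate lowers the leakage only in proportion, so the relative bias does not disappear.
- For a sinusoid in noise, we locate a sharp threshold and find the limit of every solution on each side of it. Well beyond the threshold, the adaptive estimate is worse than the unweighted one.
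- For general Gaussian interference, we characterize consistency. In particular, the scheme withstands arbitrary interference at distance at least $2W$ if and only if $NW^2\to\infty$.
- We modify the scheme so that it recovers, up to a small explicit error, the multitaper estimate that would have been obtained without the interference.

Section 2 defines the scheme and relates it to an inverse Toeplitz matrix. Section 3 states the results on leakage, which are proved in Appendix A. Section 4 presents the modification, which is analyzed in Appendix B. Section 5 gives examples, and Section 6 concludes.

## 2 Thomson's Adaptive Weighting Scheme

### 2.1 Traditional view

Fix $W\in(0,\frac12)$. Let $\boldsymbol e_f\in\mathbb C^N$ have entries $e^{j2\pi fm}$ for $0\le m<N$, and let $\boldsymbol E_f=\operatorname{diag}(\boldsymbol e_f)$. The prolate matrix
$$\boldsymbol B=\int_{-W}^W\boldsymbol e_f\boldsymbol e_f^*\,\mathrm df$$
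has real orthonormal eigenvectors $\boldsymbol s_k$ and eigenvalues $1>\lambda_0>\dots>\lambda_{N-1}>0$, whose sum is $2NW$. The tapered periodograms of $\boldsymbol x\in\mathbb C^N$ are $\widehat S_k(f)=|\boldsymbol s_k^*\boldsymbol E_f^*\boldsymbol x|^2$. Throughout, we use a traditional number of tapers,
$$\lfloor 2NW\rfloor-2\le K\le\lfloor 2NW\rfloor .$$
The unweighted multitaper estimate is $\widehat S^{\rm mt}_K[\boldsymbol x](f)=\frac1K\sum_{k<K}\widehat S_k(f)$.

For $r>0$, define
$$\alpha_k(r)=\frac{\lambda_kr^2}{(\lambda_kr+1-\lambda_k)^2},\qquad H(r)=\frac{\sum_{k<K}\alpha_k(r)\widehat S_k(f)}{\sum_{k<K}\alpha_k(r)} .$$
An adaptive estimate at $f$ is a positive solution $s$ of
$$s=H(s/\widehat\tau). \tag{1}$$
Thomson's scheme, as stated in [6], takes the scale $\widehat\tau$ to be $\widehat\sigma^2=\|\boldsymbol x\|_2^2/N$. We will also consider other scales.

Equation (1) is equivalent to a polynomial equation of degree $2K-1$. It has a solution whenever all the $\widehat S_k(f)$ are positive, since $H$ is continuous and lies between their minimum and maximum.

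The weights have four elementary properties that we use repeatedly. They increase with $r$, they satisfy $\alpha_k(1)=\lambda_k$, they satisfy $\alpha_k(r)\le1/\lambda_k$, and they decrease with $k$ when $r\le1$.

### 2.2 Linear algebra view

A unit sinusoid at frequency $f+d$ contributes $u_k(d)=|\boldsymbol s_k^*\boldsymbol e_d|^2$ to $\widehat S_k(f)$. For a weight $w$, let
$$\boldsymbol T(w)=\int_{-1/2}^{1/2}w(f)\boldsymbol e_f\boldsymbol e_f^*\,\mathrm df .$$
Let $w_t$ equal $e^{-t}$ on $[-W,W]$ and $1$ elsewhere, and set
$$\Phi(t)=\boldsymbol e_d^*\boldsymbol T(w_t)^{-1}\boldsymbol e_d=\sum_{k<N}\frac{u_k(d)}{\lambda_ke^{-t}+1-\lambda_k}.$$
Termwise differentiation gives, with $r=e^{-t}$,
$$\sum_{k<N}\alpha_k(r)u_k(d)=r\,\Phi'(t),\qquad |\Phi''(t)|\le\Phi'(t). \tag{2}$$
Thus we can study the leakage of the weighted tapers without estimating any individual taper.

The quantity $1/\Phi(t)$ is a Christoffel function. We estimate it by the classical method of comparison with Bernstein–Szegő weights [9]. Toeplitz matrices whose symbols have jumps of fixed size are analyzed in [10], and merging jumps in [11]. Here the jumps may both merge and grow, and we need the small correction to the leading term $\Phi(t)\approx N$.

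### 2.3 Slepian basis eigenvalues

We use three known facts. First, by [12],
$$\lambda_{\lfloor2NW\rfloor-1}\ge\tfrac12\ge\lambda_{\lceil2NW\rceil}. \tag{3}$$
In particular, $\alpha_k(r)\le2$ for $k<K$. Second, by [13],
$$1-\lambda_k\le10\exp\left(-\frac{\lfloor2NW\rfloor-k-7}{\frac2{\pi^2}\log(100NW+25)}\right)\quad\text{for}\quad 0\le k<\lfloor2NW\rfloor. \tag{4}$$
Third, Slepian [2] showed that for fixed $W$ and $k$, as $N\to\infty$,
$$1-\lambda_k\sim c_k(W)\,N^{k+1/2}e^{-\gamma(W)N}, \tag{5}$$
where $c_k(W)$ and $\gamma(W)$ are positive.

## 3 Statistical Properties and Spectral Leakage

For $W<|d|\le\frac12$, define
$$\rho(d)=\frac1{2W}\int_{-W}^W\frac{\mathrm df}{2N\sin^2\pi(f-d)}=\frac{\sin2\pi W}{4\pi NW(\sin^2\pi d-\sin^2\pi W)} .$$
This is the mean sidelobe level of the untapered periodogram after smoothing over a band of width $2W$. It satisfies
$$\rho(d)\le\frac1{8N(|d|-W)^2}. \tag{6}$$

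Our first result shows that the adaptive weights merely rescale these sidelobes.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $W<|d|\le\frac12$ and $0<r\le1$. Suppose that $n=N\min(W,|d|-W)\ge1$ and that $\epsilon=\log(8n/r)/\sqrt n\le c$. Then*
$$\left|\frac1{2NW}\sum_{k<N}\alpha_k(r)u_k(d)-r\rho(d)\right|\le C\epsilon\,r\rho(d).$$

The error is relative, so the formula remains informative for very small $r$. It depends on $N$ only through $n$.

The remaining results concern sequences of problems in which all the parameters may vary. We let $\Delta>0$ be the width of a guard band and assume that
$$n=N\min(W,\Delta)\to\infty .$$
The growth may be arbitrarily slow compared with $N$.

**Theorem 2.** *If $0<r_0\le1$ and $\log(1/r_0)=o(\sqrt n)$, then uniformly for $r\ge r_0$ and $W+\Delta\le|d|\le\frac12$,*
$$\frac1{2NW}\sum_{k<K}\alpha_k(r)u_k(d)=(1+o(1))\,\rho(d)\,\frac r{1+r}.$$

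For comparison, the proof also shows that the unweighted average $\frac1K\sum_{k<K}u_k(d)$ is $(\log2+o(1))\rho(d)$.

We now fix the signal model. Let $\boldsymbol x=\boldsymbol z+\boldsymbol v$, where the two terms are independent and satisfy the following conditions.

- The background $\boldsymbol z$ is a stationary, zero-mean, circular complex Gaussian process. Its spectral density is $(1+o(1))S_0$ uniformly on $[f-W,f+W]$, and is at most $C_0S_0$ everywhere for a fixed $C_0$. The quantity to be estimated is $S_0>0$.
- The interference $\boldsymbol v$ is either a deterministic sinusoid or a stationary, zero-mean, circular complex Gaussian process. In both cases, $\mathbb E[\boldsymbol v\boldsymbol v^*]=\int\boldsymbol e_{f+d}\boldsymbol e_{f+d}^*\,\mathrm d\mu(d)$ for a finite measure $\mu$ on $W+\Delta\le|d|\le\frac12$.

No regularity of $\mu$ is assumed. We write
$$\Lambda=\int\rho\,\mathrm d\mu$$
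for the leakage that the interference would cause in the smoothed periodogram.

A solution $s$ of (1) is *consistent* if $s/S_0\to1$ in probability. In statements about every solution, the $o_P$ and $O_P$ terms are uniform over the solutions. Such statements therefore hold however the iteration is initialized.

**Theorem 3.** *Let $\widehat\tau=\widehat\sigma^2$ and $\boldsymbol v=A\boldsymbol e_{f+d}$. Suppose that $|A|^2/S_0\to\infty$, that $\log(|A|^2/S_0)=o(\sqrt n)$, and that $\rho(d)\to\rho_\infty\in[0,\infty]$. Then every solution of (1) satisfies*
$$s=(1+o_P(1))\times\begin{cases}\dfrac{S_0}{1-\rho_\infty}&\text{if }\rho_\infty<1,\\[2ex](\rho(d)-1)\,|A|^2&\text{if }\rho_\infty>1.\end{cases}$$

If $W\to0$, the threshold $\rho(d_*)=1$ occurs at
$$d_*^2-W^2\sim\frac1{2\pi^2N}. \tag{7}$$
Since $N(d_*-W)\asymp1/(W+N^{-1/2})$, the theorem applies on both sides of the threshold whenever $W\to0$ and $NW\to\infty$. For $W\ll N^{-1/2}$, the affected region extends about $0.225\sqrt N$ Fourier bins from the line.

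The failure is caused by the weighting. For finite $\rho_\infty$, estimates (15) and (16) below show that a suitably trimmed average, as recommended in [6], is consistent. Moreover, when $\rho_\infty>0$, the untrimmed average is $(\log2+o_P(1))\rho(d)|A|^2$. Hence adaptive weights are worse than equal weights once $\rho_\infty>1/(1-\log2)\approx3.26$.

Next we treat general interference and general scales.

**Theorem 4.** *Let $\boldsymbol v$ be Gaussian. Let $\widehat\tau=\boldsymbol x^*\boldsymbol Q\boldsymbol x$ for a deterministic $\boldsymbol Q\succeq0$, with $\tau=\mathbb E\widehat\tau>0$. Define*
$$D=16+\frac\tau{S_0},\qquad\theta=\frac\Lambda{\tau+S_0},$$
*and suppose that $\log D=o(\sqrt n)$. Then every solution of (1) is at least $(1-o_P(1))S_0$. Furthermore:*

*(a) The smallest solution is consistent if and only if $\theta\to0$.*

*(b) If $\theta\log\log D\to0$, then every solution is consistent.*

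*(c) If $\theta/\log D\to\infty$, then every solution satisfies $\Lambda/s=O_P(1)$.*

For Thomson's scale, $\tau$ is the variance of the process. At a weak part of the spectrum, the scheme therefore has a consistent solution exactly when the leakage of the untapered periodogram is small compared with the variance. In case (c), the estimate is of at least the same order as that leakage.

**Corollary 1.** *Let $\widehat\tau=\widehat\sigma^2$ and $\Delta=W\le\frac14$. The smallest solution is consistent for every sequence of measures $\mu$ allowed in Theorem 4 if and only if $NW^2\to\infty$.*

This gives a further reason to use the large bandwidths $W\asymp N^{-1/5}$ discussed in [5, 6].

Finally, the solution of (1) need not be unique.

**Theorem 5.** *Fix $W\in(0,\frac12)$ and an integer $J\ge1$. For all sufficiently large $N$, there is an $\boldsymbol x\in\mathbb R^N$ for which (1), with $f=0$ and $\widehat\tau=\widehat\sigma^2$, has at least $2J-1$ solutions.*

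## 4 A Fast Correction

By Theorem 4, the scale should be much larger than $\Lambda$. A statistic with this property is
$$\Psi(f)=\sum_{k<N}\lambda_k\widehat S_k(f)=\boldsymbol x^*\boldsymbol E_f\boldsymbol B\boldsymbol E_f^*\boldsymbol x .$$
It is used in [6, Section 4] to accelerate the unweighted estimate, and it is shown there that three FFTs evaluate it on a frequency grid. Using it as the scale is one way to carry out the suggestion in [8] that the weights should respond to nearby peaks.

**Theorem 6.** *Let $\boldsymbol v$ be Gaussian and $\Delta=W$, and suppose that $\log(1+\Lambda/S_0)=o(\sqrt{NW})$. If $\widehat\tau=\Psi(f)$, then every solution of (1) is consistent and satisfies*
$$s=\widehat S_K^{\rm mt}[\boldsymbol z](f)+O_P\left(S_0\,\frac{\log(NW)\,\log\big(NW(1+\Lambda/S_0)\big)}{NW}\right).$$

There is no condition on $NW^2$ and no tuning parameter. The first term is the multitaper estimate of the background alone, whose fluctuations are of order $S_0/\sqrt{NW}$. The error term is of smaller order whenever $\log(1+\Lambda/S_0)=o(\sqrt{NW}/\log(NW))$.

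If the interference has a spectral density bounded by $S_{\max}$, then (6) gives $\Lambda\le S_{\max}/(4NW)$. The theorem therefore covers every dynamic range $S_{\max}/S_0=\exp(o(\sqrt{NW}))$.

## 5 Examples

The table evaluates the limiting threshold (7). The first two rows use the parameters of the adaptive experiments in [6], and the third uses a common small time-bandwidth product. These are values of the formula and not simulations.

| $N$ | $W$ | $NW$ | $Nd_*$ | $d_*/W$ |
|---|---|---|---|---|
| $2^{18}$ | $2\times10^{-3}$ | 524 | 537 | 1.02 |
| $2^{18}$ | $1.25\times10^{-4}$ | 32.8 | 120 | 3.66 |
| $10^6$ | $4\times10^{-6}$ | 4 | 225 | 56 |

The gain $\rho$ also governs the iteration. In the setting of Theorem 3, Lemma 4 below shows that the update map is
$$s\mapsto(1+o_P(1))\left(S_0+\frac{\rho(d)\,s}{1+s/\widehat\sigma^2}\right),$$
uniformly for $s\ge S_0/2$. For $0<\rho_\infty<\infty$, each step thus multiplies $s$ by about $\rho_\infty$ as long as $S_0\ll s\ll\widehat\sigma^2$. This agrees with the slow convergence at high dynamic range reported in [6]. When $\rho_\infty>1$, the iteration moves away even from the exact value $S_0$.

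## 6 Conclusions

Thomson's adaptive weights reduce leakage in proportion to the current estimate. At a weak part of the spectrum, the constant of proportionality is the leakage of the untapered periodogram divided by the variance. The scheme is consistent when this ratio vanishes, and near a strong line it breaks down when the ratio exceeds one. Replacing the variance by $\Psi(f)$ removes the breakdown.

Our results are pointwise in $f$ and assume a complex Gaussian background. We have not made the absolute constants explicit or treated the critical case $\rho_\infty=1$. We also do not claim that the permitted dynamic range, $\exp(o(\sqrt n))$, is the largest possible.

## Appendix A. Proof of Results in Section 3

In Sections A.1–A.4, functions are $1$-periodic, unmarked integrals are over $[-\frac12,\frac12]$, and $C$ denotes an absolute constant. Since $u_k$ and $\rho$ are even, we take $d>0$. We set
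$$g(f)=\frac1{2\sin^2\pi(f-d)},\qquad a=\int_{-W}^Wg=2NW\rho(d).$$
Note that $1/g$ is a trigonometric polynomial of degree one with a double zero at $d$.

### A.1 An exact formula for Bernstein–Szegő weights

The following is a form of a classical identity.

**Lemma 1.** *Let $q>0$ be a trigonometric polynomial of degree at most $N$, with $q(d)=1$ and $q'(d)=0$. Then*
$$\boldsymbol e_d^*\boldsymbol T(1/q)^{-1}\boldsymbol e_d=N+\int g\log q .$$

*Proof.* Write $\zeta=e^{j2\pi f}$. By the Fejér–Riesz theorem, $q=|p(\zeta)|^2$, where $p(\zeta)=p_0\prod_{i=1}^N(1-\bar\xi_i\zeta)$ and $|\xi_i|<1$. Some $\xi_i$ may be zero. The Takenaka–Malmquist functions
$$\phi_i(\zeta)=\frac{\sqrt{1-|\xi_i|^2}}{1-\bar\xi_i\zeta}\prod_{l<i}\frac{\zeta-\xi_l}{1-\bar\xi_l\zeta}$$
are orthonormal in $L^2(\mathrm df)$. Hence the functions $p\phi_i$ form an orthonormal basis of the polynomials of degree less than $N$ in $L^2(\mathrm df/q)$.

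The left side of the lemma is the diagonal of the reproducing kernel of this space, evaluated at $\zeta_d=e^{j2\pi d}$. Since $q(d)=1$, it equals
$$\sum_{i=1}^N\frac{1-|\xi_i|^2}{|1-\bar\xi_i\zeta_d|^2}=N+2\operatorname{Re}\sum_{i=1}^N\sum_{m\ge1}(\bar\xi_i\zeta_d)^m. \tag{8}$$

Now consider the functional
$$\varphi\mapsto\int\frac{\varphi(d+u)+\varphi(d-u)-2\varphi(d)}{4\sin^2\pi u}\,\mathrm du .$$
It maps $\zeta^m$ to $-|m|\zeta_d^m$, because $\int\sin^2(\pi mu)/\sin^2(\pi u)\,\mathrm du=|m|$. Applied to the geometrically convergent series
$$\log q=\log|p_0|^2-2\operatorname{Re}\sum_{i=1}^N\sum_{m\ge1}\frac{(\bar\xi_i\zeta)^m}{m},$$
it gives the last term of (8). Since $\log q$ vanishes to second order at $d$, the value of the functional is also $\int g\log q$. ∎

### A.2 One-sided polynomial approximations

Let $n\ge1$ be as in Theorem 1, and let $t\ge0$. Set
$$b=\frac nN,\qquad\gamma=\frac{t+\log8n}n,\qquad\delta=\gamma b,\qquad\eta=\frac{e^{-t}}n,\qquad M=\lfloor N/2\rfloor .$$
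We assume that $\gamma\le c_0$, a sufficiently small absolute constant. This forces $n$ and $N$ to be large, and in particular $M\ge N/3$. Let
$$F(u)=\frac{\sin^2\pi Mu}{M\sin^2\pi u}$$
be the Fejér kernel, which has degree $M-1$ and integral one. We sharpen it with a Chebyshev factor, as in the Dolph–Chebyshev window.

**Lemma 2.** *There is a trigonometric polynomial $\kappa\ge0$ of degree at most $N-1$ such that $\int\kappa=1$ and $\kappa(u)\le\eta F(u)$ for $\delta\le|u|\le\frac12$.*

*Proof.* Let $\mathcal T_M$ be the Chebyshev polynomial of degree $M$, and put
$$\kappa(u)=\frac1Z\,F(u)\,\mathcal T_M\!\left(\frac{\cos\pi u}{\cos\pi\delta}\right)^2,$$
where $Z$ normalizes the integral. The degree of $\kappa$ is at most $2M-1$, and $\kappa\le F/Z$ for $\delta\le|u|\le\frac12$.

For $|u|\le\delta/2$, we have
$$\frac{\cos\pi u}{\cos\pi\delta}\ge\frac1{\cos(\pi\delta/2)}\ge\cosh(\pi\delta/2).$$
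The squared Chebyshev factor is therefore at least $e^{\pi M\delta}/4$ on this interval. Since $F(u)\le1/(4Mu^2)$, the integral of $F$ outside the interval is at most $1/(M\delta)\le3/\log8n\le\frac12$. Thus
$$Z\ge e^{\pi M\delta}/8\ge e^{N\delta}/8=1/\eta.\qquad∎$$

**Lemma 3.** *If $\gamma\le c_0$, then $|\Phi(t)-N-at|\le C(1+t)\gamma a$.*

*Proof.* We first record some properties of $g$. Each $f$ with $|f|\le W+3\delta$ has circular distance at least $b/2$ from $d$. Hence $|(\log g)'|\le4/b$ on this interval, and a shift of at most $\delta$ within it changes $g$ by a factor of at most $e^{4\gamma}$. Comparing with the integrals of $g$ over $[W-b,W]$ and $[-W,-W+b]$ gives
$$\int_{W-2\delta\le|f|\le W+2\delta}g\le C\gamma a. \tag{9}$$
Also, $g(f)\le1/(8\operatorname{dist}(f,d)^2)$, so $a\le1/(4b)$.

Let $h_\pm=g\,\mathbf 1_{\{|f|\le W\pm\delta\}}$. By (9), $\int h_\pm\le2a$. The inequality $|\sin(x+y)|\le|\sin x|+|\sin y|$ gives
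$$\frac{g(f')}{g(f)}\le2+4g(f')\sin^2\pi(f-f').$$
Integrating against $F(f-f')$ over the support of $h_\pm$, we obtain
$$\frac{F*h_\pm}g\le2+\frac{8a}M\le2+\frac6n\le3. \tag{10}$$

Next, let $\kappa_0=\kappa\mathbf 1_{\{|u|\le\delta\}}$. By Lemma 2,
$$\kappa_0\le\kappa\le\kappa_0+\eta F,\qquad1-\eta\le\int\kappa_0\le1 .$$
Put $\beta=(1-\eta)e^{-4\gamma}$. Since $\eta\le1/n\le\gamma$, we have $\beta\ge1-C\gamma$. The bound on shifts of $g$ shows that both functions $(\kappa_0*h_\pm)/g$ take values in $[0,1/\beta]$, and that:

- $(\kappa_0*h_+)/g$ is at least $\beta$ for $|f|\le W$ and vanishes for $|f|>W+2\delta$;
- $(\kappa_0*h_-)/g$ is at least $\beta$ for $|f|\le W-2\delta$ and vanishes for $|f|>W$.

Define
$$q_+=1+\frac{e^t-1}\beta\cdot\frac{\kappa*h_+}g,\qquad q_-=1+\beta(e^t-1)\,\frac{(\kappa-\eta F)*h_-}g .$$
These are trigonometric polynomials of degree at most $N$, with $q_\pm(d)=1$ and $q_\pm'(d)=0$. Since $\kappa-\eta F\le\kappa_0\le\kappa$, the properties above give $q_-\le1/w_t\le q_+$. By (10),
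$$q_-\ge1-\frac{F*h_-}{ng}\ge\frac12. \tag{11}$$
Matrix inversion reverses the Loewner order, so Lemma 1 yields
$$\int g\log q_-\le\Phi(t)-N\le\int g\log q_+. \tag{12}$$

For $|f|\le W+2\delta$, (10) gives $(\kappa*h_+)/g\le1/\beta+3\eta$, and hence $\log q_+\le t+C\gamma$. Elsewhere,
$$g\log q_+\le g\,(q_+-1)\le2(F*h_+)/n .$$
Together with (9), this shows that
$$\int g\log q_+\le(t+C\gamma)(1+C\gamma)a+\frac{4a}n\le at+C(1+t)\gamma a .$$

For $|f|\le W-2\delta$, we similarly have $((\kappa-\eta F)*h_-)/g\ge\beta-3\eta$, and hence $\log q_-\ge t-C\gamma$. Elsewhere, (11) gives $g\log q_-\ge-2(F*h_-)/n$. Thus
$$\int g\log q_-\ge at-C(1+t)\gamma a .$$
Substituting both bounds in (12) completes the proof. ∎

### A.3 Proof of Theorem 1

Let $t=\log(1/r)$. If $c$ is small, Lemma 3 applies at both $t$ and $t+\epsilon$, and each error is at most $Ca\epsilon^2$. Hence
$$\Phi(t+\epsilon)-\Phi(t)=a\epsilon\,(1+O(\epsilon)).$$
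By the inequality in (2), the same difference lies between $\epsilon e^{-\epsilon}\Phi'(t)$ and $\epsilon e^{\epsilon}\Phi'(t)$. Therefore $\Phi'(t)=a(1+O(\epsilon))$, and the identity in (2) gives the theorem. ∎

### A.4 Proof of Theorem 2

It suffices to treat an arbitrary admissible sequence of pairs $(d,r)$. Define a measure on $[0,1]$ by
$$\nu=\frac1a\sum_{k<N}\lambda_ku_k(d)\,\delta_{\lambda_k}.$$
For each fixed $y\in[0,1)$, Theorem 1 applied at $1-y$ gives
$$\int_{[0,1]}\frac{\mathrm d\nu(\lambda)}{(1-y\lambda)^2}\to\frac1{1-y}.$$
Taking $y=0$ shows that the total mass tends to one. Comparing power series in $y$ shows that every weak limit point of $\nu$ has $p$th moment $1/(p+1)$. Hence $\nu$ converges weakly to Lebesgue measure on $[0,1]$.

In particular, for each fixed $\omega\in(0,\frac12)$, the interval $(\frac12,\frac12+\omega)$ eventually contains at least four eigenvalues. By (3), one of them has index at most $\lceil2NW\rceil-4\le K-1$. Since also $\lambda_{K-1}\ge\frac12$, it follows that $\lambda_{K-1}\to\frac12$. The part $\nu_K$ of $\nu$ coming from $k<K$ therefore converges weakly to Lebesgue measure on $[\frac12,1]$.

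Pass to a subsequence along which $r\to r_\infty\in[0,\infty]$. If $r_\infty>0$, the integrands below converge uniformly on $[\frac12,1]$, and so
$$\frac1a\sum_{k<K}\alpha_k(r)u_k(d)=\int_{[1/2,1]}\frac{\mathrm d\nu_K(\lambda)}{(\lambda+(1-\lambda)/r)^2}\to\int_{1/2}^1\frac{\mathrm d\lambda}{(\lambda+(1-\lambda)/r_\infty)^2}=\frac1{1+1/r_\infty}.$$

If $r_\infty=0$, Theorem 1 shows that the sum over all $k<N$ is $(1+o(1))ar$. For $k\ge K$, we eventually have $\lambda_k\le\frac23$, and hence $\alpha_k(r)\le9r^2\lambda_k$. These terms contribute $O(ar^2)=o(ar)$.

This proves the theorem in both cases. For equal weights, the same weak convergence gives
$$\frac1a\sum_{k<K}u_k(d)=\int_{[1/2,1]}\frac{\mathrm d\nu_K(\lambda)}\lambda\to\log2.\qquad∎$$

### A.5 Separating the background from the interference

Let $Y$ be a nonnegative quadratic form in a zero-mean circular complex Gaussian vector, with $\mathbb EY>0$. For $\beta\ge1$,
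$$\mathbb P\{Y\ge\beta\,\mathbb EY\}\le e^{1-\beta},\qquad\mathbb P\{Y\le\mathbb EY/\beta\}\le e/\beta. \tag{13}$$
These bounds follow from [6, Lemma 4], which rests on [14], because the ratio of trace to operator norm in that lemma is at least one.

Write $z_k=\boldsymbol s_k^*\boldsymbol E_f^*\boldsymbol z$ and $v_k=\boldsymbol s_k^*\boldsymbol E_f^*\boldsymbol v$. Define the nondecreasing function
$$L(r)=\frac1{2NW}\sum_{k<K}\alpha_k(r)|v_k|^2 .$$

**Lemma 4.** *Let $0<r_0\le1$ satisfy $\log(1/r_0)=o(\sqrt n)$. Then:*

*(i) $\mathbb EL(r)=(1+o(1))\Lambda r/(1+r)$, uniformly for $r\ge r_0$.*

*(ii) $H(r)=(1+o_P(1))(S_0+L(r))$, uniformly for $r\ge r_0$.*

*(iii) With probability tending to one, $H(r)\ge S_0/\sqrt n$ for all $0<r\le1$.*

*Proof.* Part (i) follows by integrating Theorem 2 against $\mu$.

For (ii), let $\mathcal G=\{k<K:1-\lambda_k\le r_0/n\}$, and let $\mathcal E$ consist of the other indices $k<K$. By (4) and $n\le NW$,
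$$\#\mathcal E=O\big(\log(NW)\log(n/r_0)\big)=o(NW). \tag{14}$$
Uniformly for $r\ge r_0$, we have $\alpha_k(r)=1+O(1/n)$ on $\mathcal G$ and $0<\alpha_k(r)\le2$ on $\mathcal E$. The denominator of $H(r)$ is therefore $(1+o(1))2NW$.

The covariance matrix $\boldsymbol\Gamma$ of $(z_k)_{k<K}$ satisfies
$$(1+o(1))S_0\operatorname{diag}(\lambda_k)\preceq\boldsymbol\Gamma\preceq C_0S_0\boldsymbol I .$$
Since $u_k$ has mass $\lambda_k$ on $[-W,W]$ and total mass one, $\mathbb E|z_k|^2=(1+o(1))S_0$ uniformly on $\mathcal G$. By [6, Lemma 2], the variance of $\sum_{\mathcal G}|z_k|^2$ is at most $\|\boldsymbol\Gamma\|_F^2\le KC_0^2S_0^2$. Hence
$$\sum_{\mathcal G}|z_k|^2=(1+o_P(1))\,2NWS_0,\qquad\sum_{\mathcal E}|z_k|^2=O_P(S_0\,\#\mathcal E). \tag{15}$$

On $\mathcal G$, we have $\alpha_k(r_0/n)\ge\frac18$. Part (i) also applies with $r_0/n$ in place of $r_0$, so
$$\sum_{\mathcal G}|v_k|^2\le16NW\,L(r_0/n)=O_P(NW\Lambda r_0/n). \tag{16}$$
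Moreover, $\Lambda r_0=O_P(L(r_0))$. This follows from (i) for a sinusoid, and from (i) and (13) in the Gaussian case. Thus the sum in (16) is $o_P(NWL(r_0))$.

By the Cauchy–Schwarz inequality,
$$\Big|\sum_{k<K}\alpha_k(r)\bar z_kv_k\Big|\le\Big(4NWL(r)\sum_{\mathcal E}|z_k|^2\Big)^{1/2}+2\Big(\sum_{\mathcal G}|z_k|^2\sum_{\mathcal G}|v_k|^2\Big)^{1/2}. \tag{17}$$
The right side is $o_P(1)\,NW\sqrt{S_0L(r)}$, uniformly for $r\ge r_0$. Expanding $\widehat S_k(f)=|z_k+v_k|^2$ and using (14) and (15) proves (ii).

For (iii), note that eventually $\boldsymbol\Gamma\succeq(S_0/3)\boldsymbol I$. Conditionally on $\boldsymbol v$, the density of $(z_k+v_k)_{k<m}$ is therefore at most $(3/(\pi S_0))^m$. The ball of squared radius $my$ in $\mathbb C^m$ has volume $(\pi my)^m/m!\le(\pi ey)^m$. Taking $y=S_0/\sqrt n$ gives
$$\mathbb P\left\{\min_{1\le m\le K}\frac1m\sum_{k<m}\widehat S_k(f)<\frac{S_0}{\sqrt n}\right\}\le\sum_{m\ge1}\left(\frac{3e}{\sqrt n}\right)^m\to0 .$$
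For $r\le1$, the weights decrease with $k$. Summation by parts then expresses $H(r)$ as a convex combination of these partial averages. ∎

We apply the lemma as follows. Suppose that $D\ge1$, $\log D=o(\sqrt n)$, and $\widehat\tau=O_P(DS_0)$, and take $r_0=1/(nD)$. Then $r_0\widehat\tau=O_P(S_0/n)$. By (iii), with probability tending to one, no solution of (1) has $s/\widehat\tau<r_0$. By (ii), every solution therefore satisfies
$$s=(1+o_P(1))\big(S_0+L(s/\widehat\tau)\big). \tag{18}$$

### A.6 Proof of Theorem 3

Since $\|\boldsymbol z\|_2^2/N=O_P(S_0)$, we have $\widehat\sigma^2=(1+o_P(1))|A|^2$. Apply (18) with $D=|A|^2/S_0$. Here $L$ is deterministic and $\Lambda=\rho(d)|A|^2$. After division by $s$, Lemma 4(i) gives
$$\frac{S_0}s+\frac{\rho(d)}{1+s/|A|^2}=1+o_P(1). \tag{19}$$

If $\rho_\infty<1$, then $S_0/s\ge1-\rho_\infty-o_P(1)$, and so $s/|A|^2=o_P(1)$. Substituting this in (19) gives $S_0/s=1-\rho_\infty+o_P(1)$.

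If $\rho_\infty>1$, then (19) forces $s/|A|^2$ to exceed a positive constant with probability tending to one. Hence $S_0/s=o_P(1)$, and
$$1+s/|A|^2=(1+o_P(1))\rho(d).$$
The claim follows because $\rho(d)/(\rho(d)-1)$ is bounded. ∎

### A.7 Proofs of Theorem 4 and Corollary 1

Equation (18) applies and gives $s\ge(1-o_P(1))S_0$. Fix $\beta\ge10$. Let $\mathcal A$ be the event that $\tau/\beta\le\widehat\tau\le\beta\tau$ and that every solution exceeds $S_0/2$. By (13),
$$\mathbb P(\mathcal A)\ge1-e/\beta-e^{1-\beta}-o(1).$$
On $\mathcal A$, every solution satisfies
$$s/\widehat\tau\ge r_1:=\frac{S_0}{2\beta(\tau+S_0)},$$
and $r_1/r_0\to\infty$. We argue on $\mathcal A$. Since $\beta$ can be taken arbitrarily large, this suffices for the statements in probability.

**Part (a).** Suppose that $\theta\to0$. Fix $\omega\in(0,1)$ and put $s_1=(1+\omega)S_0$. On $\mathcal A$, we have $r_1\le s_1/\widehat\tau\le2\beta S_0/\tau$. By Lemma 4(i),
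$$\mathbb EL(2\beta S_0/\tau)\le3\beta\theta S_0=o(S_0).$$
Lemma 4(ii) and the monotonicity of $L$ then give $H(s_1/\widehat\tau)<s_1$, outside an event of vanishing probability. Almost surely, $H(s/\widehat\tau)>s$ for small $s$. Hence there is a solution below $s_1$, and the smallest solution is consistent.

Conversely, suppose that $\theta\ge\theta_0>0$ along a subsequence, and take $\beta=10$. By Lemma 4(i), eventually $\mathbb EL(r_1)\ge\theta_0S_0/(4\beta)$. By (13), with probability at least $0.4$, both $\mathcal A$ and $L(r_1)\ge\theta_0S_0/(4\beta^2)$ hold. On this event, (18) shows that every solution is at least $(1-o_P(1))(1+\theta_0/400)S_0$. So the smallest solution is not consistent.

**Part (b).** Let
$$\mathcal R=\{e^{-i}:0\le i\le\lceil\log(1/r_1)\rceil\}.$$
This set has $O(\log D)$ points, all of which eventually exceed $r_0$. By Lemma 4(i), (13), and a union bound,
$$\max_{r\in\mathcal R}\frac{L(r)}r=O_P(\Lambda\log\log D).$$
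Between grid points we use monotonicity. For $r\ge1$, we have $L(r)\le4L(1)$, because $\alpha_k(r)\le1/\lambda_k\le4\lambda_k$. Thus, uniformly for $r\ge r_1$,
$$L(r)\le O_P(\Lambda\log\log D)\,\frac r{1+r}.$$
On $\mathcal A$, every solution has $\widehat\tau+s\ge(\tau+S_0)/\beta$. Therefore
$$L(s/\widehat\tau)\le O_P(\theta\log\log D)\,s=o_P(s),$$
and (18) gives consistency.

**Part (c).** For $r\in\mathcal R$, eventually $\mathbb EL(r)\ge\Lambda r/3$. By (13),
$$\mathbb P\{L(r)\le6\beta\tau r\}\le18e\beta/\theta .$$
Since $(\log D)/\theta\to0$, with probability tending to one none of these events occurs. On $\mathcal A$, monotonicity then gives
$$L(r)\ge(6/e)\beta\tau r\ge2\widehat\tau r\quad\text{for all }r\in[r_1,1].$$
By (18), no solution has $s/\widehat\tau$ in this interval. Hence $s/\widehat\tau>1$ and $s\ge(1-o_P(1))L(1)$. Finally, $\Lambda=O_P(L(1))$ by Lemma 4(i) and (13). ∎

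For Corollary 1, the total mass of $\mu$ is at most $\tau$, so (6) gives $\theta\le1/(8NW^2)$. Sufficiency follows from part (a).

If $NW^2$ is bounded along a subsequence, then $W\to0$ along it, because $NW\to\infty$. Take $\mu=S_0\delta_{2W}$. Then $\tau\le(C_0+1)S_0$ and $\Lambda\sim S_0/(6\pi^2NW^2)$. Hence $\theta$ does not tend to zero, and part (a) gives necessity. ∎

### A.8 Proof of Theorem 5

Let $y_k=(1-\lambda_k)/\lambda_k$. By (5), $y_k\to0$ and $y_{k+1}/y_k\asymp N$ for each fixed $k$. Take
$$\boldsymbol x=\sum_{k<J}\sqrt{8Jy_k}\,\boldsymbol s_k+\xi\,\boldsymbol s_{N-1},$$
with $\xi\in\mathbb R$ chosen so that $\widehat\sigma^2=1$. Equation (1) is then equivalent to
$$R(s):=\sum_{k<K}\frac{s\,(\widehat S_k(0)-s)}{\lambda_k(s+y_k)^2}=0 .$$

Fix $i<J$ and evaluate $R$ at $s=y_i$. Each term with $k<i$ tends to $-1$, the term $k=i$ tends to $(8J-1)/4$, and the terms with $i<k<J$ tend to zero. The remaining terms have total size at most $2K(y_i/y_J)^2=O(1/N)$. Thus $R(y_i)>0$ for large $N$.

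At $s=\sqrt{y_iy_{i+1}}$, each term with $k\le i$ tends to $-1$, the terms with $i<k<J$ tend to zero, and the remaining terms are negative. Thus $R(\sqrt{y_iy_{i+1}})<0$ for large $N$.

The signs of $R$ alternate at these $2J$ points, so $R$ has at least $2J-1$ positive zeros. ∎

## Appendix B. Proof of Results in Section 4

### B.1 Proof of Theorem 6

Here $n=NW$. By Theorem 1 with $r=1$,
$$\tau=\mathbb E\Psi(f)=\sum_{k<N}\lambda_k\mathbb E|z_k|^2+(1+o(1))\,2NW\Lambda .$$
The first term is positive and at most $2NWC_0S_0$. In the notation of Theorem 4, it follows that
$$\theta\le\Lambda/\tau=O(1/n),\qquad D=O\big(n(1+\Lambda/S_0)\big).$$
Hence $\log D=o(\sqrt n)$ and $\theta\log\log D\to0$. By Theorem 4(b), every solution is consistent.

For the error bound, put
$$m=\log n\cdot\log\big(n(1+\Lambda/S_0)\big),$$
and use the sets $\mathcal G$ and $\mathcal E$ of Lemma 4 with $r_0=1/(nD)$. Let $r=s/\widehat\tau$ for a solution $s$. With probability tending to one, $r\ge r_0$ for all solutions. By (14), (15), and the bounds on the weights,
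$$\sum_{k<K}|\alpha_k(r)-1|=O(m),\qquad\sum_{k<K}|\alpha_k(r)-1|\,|z_k|^2=O_P(mS_0).$$

By consistency and (13), all solutions have $r\le2\beta S_0/\tau$ with probability at least $1-e/\beta-o(1)$, for any fixed $\beta\ge1$. Monotonicity and Lemma 4(i) then give
$$2NWL(r)=O_P(n\Lambda S_0/\tau)=O_P(S_0).$$
Since $r_0\le S_0/(n\tau)$, estimate (16) gives $\sum_{\mathcal G}|v_k|^2=O_P(S_0/n^2)$. The cross term (17) is therefore $O_P(\sqrt m\,S_0)$.

Combining these estimates, and using $m=o(K)$, we obtain
$$s=H(r)=\frac{\sum_{k<K}|z_k|^2+O_P(mS_0)}{K+O(m)}=\widehat S^{\rm mt}_K[\boldsymbol z](f)+O_P\!\left(\frac{mS_0}{NW}\right).\qquad∎$$
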